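\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\title{Optimal Semi-Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider methods that minimize a smooth convex function using $J$ exact gradients and $M$ stochastic gradients of variance $\sigma^2$. As in SGD, and unlike in S2GD or SVRG, no sample can be evaluated at a second point. We determine the optimal trade-off between $J$ and $M$ over all randomized methods, for convex and strongly convex losses and for every order of smoothness. The bounds match up to a constant factor in $J$ and a polylogarithmic factor in $M$.

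Suppose, for example, that the loss is $L$-smooth and $\mu$-strongly convex, with an $H$-Lipschitz Hessian. Exact gradients then act on the error left by SGD as if the condition number were $\chi=\min\{L,\sqrt{H\sigma}(J/M)^{1/4}\}/\mu$. Each multiplies the error by $\exp(-\Theta(1/\sqrt\chi))$ if $\chi>1$, and by $\Theta(\chi^2)$ if $\chi\le1$. For fixed $J$ the minimax rate is $\Theta(M^{-1-J/2})$, so one exact gradient turns the classical rate $1/M$ into $1/M^{3/2}$. These rates are attained by a new variance reduction method, S2DM (Semi-Stochastic Dilation Method), which assumes no regularity of the individual samples. If only the gradient is Lipschitz, we show that running the two kinds of method one after the other is already optimal.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:main}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is smooth and convex and can be accessed in two ways. A \emph{full gradient} $f'(x)$ is exact and expensive. A \emph{stochastic gradient} $G(x)$ is a cheap unbiased estimate of it. The pair may be a pass over a data set and one random example, a quadrature and one simulation run, or accurate and noisy hardware. We ask what accuracy can be reached with $J$ full and $M$ stochastic gradients.

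\subsection{Motivation}

Let $f$ be $\mu$-strongly convex with condition number $\kappa$, and let $G$ have variance $\sigma^2$. There are two established ways to use both kinds of gradient.
\begin{enumerate}
\item \emph{One after the other.} A stochastic method brings the error down to order $\sigma^2/(\mu M)$. Nesterov's method then multiplies it by $\exp(-\Theta(J/\sqrt\kappa))$. This needs no structure, but fewer than $\sqrt\kappa$ full gradients gain only a constant factor.
\item \emph{Variance reduction.} If $f$ is an average of smooth convex functions $f_i$, the S2GD method of Kone\v{c}n\'y and Richt\'arik \cite{S2GD} moves along $f'(x)+f_i'(y)-f_i'(x)$, where $x$ is an anchor and $y$ is the current point. Each full gradient now improves the \emph{exponent} of $M$, and $O(\log(1/\eps))$ of them suffice for accuracy $\eps$, whatever $\kappa$ is.
\end{enumerate}
The second approach evaluates the same sample at two points and needs that sample to be smooth. The usual model of stochastic approximation provides neither: the noise in $G(y)-G(x)$ does not shrink as $y\to x$.

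We show that the main benefits of S2GD survive in this model as soon as the Hessian of $f$ is H\"older continuous, and we determine their size. Under the standard assumptions alone, they do not survive.

\subsection{Brief literature review}

Stochastic approximation with occasional deterministic steps goes back to Marti and Fuchs \cite{MF}. Optimal rates for either oracle alone are classical \cite{NY,Nesterov,Lan,GL}. SVRG \cite{SVRG}, MixedGrad \cite{Mixed} and S2GD \cite{S2GD} combine the two, and their epoch counts were sharpened in \cite{Hannah,VRADA}. All of these reuse samples, as does the index-free method of \cite{ADJL}. SAG \cite{SAG} stores old gradients instead. We know of no earlier minimax result for the combined model without sample reuse.

Our method draws on several known ideas. Stochastic gradients are taken at far extrapolated points in implicit gradient transport \cite{IGT,CM}, which uses no exact gradients and converges sublinearly. Curvature is estimated from noisy differences in \cite{Venter,Spall}, and higher smoothness is used to cancel bias in \cite{PT}. On quadratics our epoch is a form of iterative refinement \cite{Wilkinson}. Correcting an approximate model by an exact gradient is the principle of DANE \cite{DANE}. Our outer loop is that of Monteiro and Svaiter \cite{MS}, used as in \cite{Kovalev}, and our inner solver is recursive regularization \cite{AZ,Foster}.

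The lower bound starts from Nesterov's chain \cite{Nesterov} and hides the next link behind a coin, as in \cite{ACDFSW}. The usual extension to randomized methods \cite{WS} flattens each link near zero. We cannot do this, since a function with a H\"older Hessian is nearly quadratic at small scales. Instead we use chains with vector-valued links. This adapts the block Krylov reduction of \cite{Chewi} to nonquadratic functions and noisy answers.

\subsection{Outline}

Section~\ref{sec:method} gives the assumptions and the methods, and Section~\ref{sec:summary} lists the results. Sections~\ref{sec:strong} and~\ref{sec:lower} prove the upper and lower bounds for strongly convex $f$. Section~\ref{sec:opt} minimizes the total work, Section~\ref{sec:convex} treats convex $f$, and Section~\ref{sec:end} concludes.

\section{Semi-Stochastic Dilation Method}\label{sec:method}

Let $x_*$ be a minimizer of $f$ and $f_*=f(x_*)$.

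\begin{assumption}\label{ass:convex}
The function $f$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. If $\mu>0$, then $\kappa=L/\mu\ge2$ and $f(x_0)-f_*\le\Delta$. If $\mu=0$, then $\|x_0-x_*\|\le R$.
\end{assumption}

\begin{assumption}\label{ass:holder}
The gradient is H\"older of order $s\ge1$ with constant $H>0$. That is, with $q=\lceil s\rceil-1$ and in the operator norm,
\[\|D^{q+1}f(x)-D^{q+1}f(y)\|\le H\|x-y\|^{s-q}\qquad\text{for all }x,y.\]
\end{assumption}
For $s=1$ we put $H=L$, so that nothing is added to Assumption~\ref{ass:convex}. The case $s=2$ is that of a Lipschitz Hessian.

\begin{assumption}\label{ass:noise}
Every stochastic call uses fresh independent randomness. Its answer satisfies $\Exp\,G(x)=f'(x)$ and $\Exp\|G(x)-f'(x)\|^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}

A \emph{method} knows these parameters and may be adaptive, randomized and computationally unrestricted. For $J,M\ge1$, let $\cE(J,M)$ be the infimum, over methods making at most $J$ full and $M$ stochastic calls, of the worst-case value of $\Exp f(\hat x)-f_*$. Here $\hat x$ is the output, and the worst case is over $d$, $f$ and $G$. The letters $c,C$ denote positive constants that depend only on $s$ and may change from line to line.

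\subsection{S2DM}

Suppose that $g=f'(x)$ is known, and let $1<s\le2$ for the moment. For $\lambda\ge1$ we estimate $f'(x+v)$ by
\[g+\tfrac1\lambda\big(G(x+\lambda v)-g\big).\]
The noise is divided by $\lambda$, and there is no bias if $f$ is quadratic. We choose $\lambda$ so that $\|\lambda v\|$ stays near a fixed length $h$, however small $v$ is. Both noise and bias are then proportional to $\|v\|$.

For general $s>1$ we combine $q$ dilations. We also allow a proximal term with weight $\nu\ge0$, and write
\[F(y)=f(y)+\tfrac\nu2\|y-x\|^2,\qquad \bar\mu=\mu+\nu,\qquad \bar L=L+\nu,\qquad \bar\kappa=\bar L/\bar\mu.\]
Let $w_k=\prod_{i\le q,\,i\ne k}\frac{1/\lambda-i}{k-i}$ be the Lagrange weights for the nodes $1,\dots,q$ and the point $1/\lambda$. The \emph{dilated model} of $F$ is
\[\Phi_\lambda(x+v)=\langle g,v\rangle+\frac\nu2\|v\|^2+\sum_{k=1}^q\frac{w_k}{(k\lambda)^2}\big[f(x+k\lambda v)-f(x)-k\lambda\langle g,v\rangle\big].\]
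Its gradient has the unbiased estimator
\begin{equation}\label{eq:est}
g+\nu v+\sum_{k=1}^q\frac{w_k}{k\lambda}\big(G(x+k\lambda v)-g\big).
\end{equation}

One epoch (Algorithm~\ref{alg:epoch}) minimizes the model over balls of doubling radius until the result falls well inside the ball. The routine \textsc{Solve} is given in Lemma~\ref{lem:solve}. S2DM is the iteration $x_{j+1}=\textsc{Epoch}(x_j,0,\delta)$.

\begin{algorithm}[h]
\caption{$\textsc{Epoch}(x,\nu,\delta)$}\label{alg:epoch}
\begin{algorithmic}
\State \textbf{parameters:} anchor $x$, weight $\nu$, tolerance $0<\delta\le\bar\mu$ (with $\delta\ge L$ if $s=1$)
\State $g\gets f'(x)$
\State \textbf{if} $g=0$ or $\delta\ge L$ \textbf{then return} $x-g/\bar L$
\State $\eta\gets\delta/64$, and let $h$ solve $2^qH(qh)^{s-1}=\eta$
\For{$k=0$ to $k_{\max}=2\lceil\log_2(8\bar\kappa)\rceil$}
\State $r_k\gets2^k\|g\|/\bar L$, \quad $\lambda\gets\max\{1,h/r_k\}$
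\State $y\gets$ \textsc{Solve} applied to $\Phi_\lambda$ on the ball $B(x,r_k)$, using \eqref{eq:est}
\State \textbf{if} $\|y-x\|\le r_k/2$ or $k=k_{\max}$ \textbf{then return} $y$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{S2DM+}

S2DM needs $\delta\le\mu$. When there are too few samples for this, we regularize each epoch and add momentum.

\begin{algorithm}[h]
\caption{S2DM+}\label{alg:plus}
\begin{algorithmic}
\State \textbf{parameter:} $0<\delta\le L$
\State $\nu\gets2\delta$, \ $z_0\gets x_0$, \ $B_0\gets1$, \ $A_0\gets1/\mu$ (or $A_0\gets0$ if $\mu=0$)
\For{$j=0,1,2,\dots$}
\State Let $a_j>0$ solve $\nu a_j^2=(A_j+a_j)B_j$; \ $A_{j+1}\gets A_j+a_j$; \ $B_{j+1}\gets B_j+\mu a_j$
\State $u_j\gets(A_jx_j+a_jz_j)/A_{j+1}$
\State $x_{j+1}\gets\textsc{Epoch}(u_j,\nu,\delta)$
\State $z_{j+1}\gets\big(B_jz_j+\mu a_jx_{j+1}-a_jf'(x_{j+1})\big)/B_{j+1}$
\EndFor
\end{algorithmic}
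\end{algorithm}

\section{Summary of Results}\label{sec:summary}

The results are stated in terms of
\begin{equation}\label{eq:chi}
\delta_*=\min\Big\{L,\;H^{1/s}\Big(\frac{\sigma^2J}{M}\Big)^{\frac{s-1}{2s}}\Big\},\qquad
\chi=\frac{\delta_*}{\mu},\qquad
\Delta_M=\min\Big\{\Delta,\frac{\sigma^2}{\mu M}\Big\}.
\end{equation}
One may think of $\delta_*$ as the accuracy to which $M/J$ samples resolve the curvature of $f$, and of $\Delta_M$ as the error left by SGD.

\begin{enumerate}
\item \textbf{Complexity for strongly convex $f$.} The optimal error has the form
\[\Delta_M\,\big(\Theta(\chi)\big)^{2J}\quad\text{if }\chi\le1,\qquad\qquad
\Theta(\Delta_M)\,e^{-\Theta(J/\sqrt\chi)}\quad\text{if }\chi>1.\]
The upper bound (Theorem~\ref{thm:upper}) allows a factor $O(\log^4(2\kappa))$ in $M$. It also needs about $\sqrt\kappa\log(\Delta/\eps)$ calls in total, as every method does even without noise. The lower bound is Theorem~\ref{thm:lower}.

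\item \textbf{Optimality.} If any method guarantees an error $\eps\le c\Delta$ with budgets $(J,M)$, then ours do so with budgets $(CJ,\,C\log^4(2\kappa)M)$ (Corollary~\ref{cor:opt}).

\item \textbf{A few epochs.} For fixed $J$ the minimax rate is $\Theta(M^{-1-J(1-1/s)})$, with no logarithms. This is already so for additive Gaussian noise in a fixed dimension (Corollary~\ref{cor:gauss}). See Table~\ref{tbl}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|c|}
\hline
Method & Uses of a sample & Requirement & Error\\ \hline\hline
SGD, then Nesterov & 1 & $f$ smooth & $O(M^{-1})$\\
SGD, then S2GD \cite{S2GD} & 2 & each $f_i$ smooth, convex & $\tilde O(M^{-1-J})$\\ \hline
\textbf{SGD, then S2DM} & 1 & $f'$ H\"older of order $s$ & $O(M^{-1-J(1-1/s)})$\\
\textbf{Lower bound} & 1 & $f'$ H\"older of order $s$ & $\Omega(M^{-1-J(1-1/s)})$\\ \hline
\end{tabular}
\caption{Error for strongly convex $f$, with $J$ fixed and $M\to\infty$.}\label{tbl}
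\end{table}

\item \textbf{Why S2GD reuses samples.} For $s=1$ we have $\chi=\kappa$, so using the two oracles one after the other is optimal. The rate stays at $1/M$ for every fixed $J$, even if all sample losses are convex and $L$-smooth.

\item \textbf{Optimal parameters.} Let a full gradient cost as much as $n$ stochastic ones. For $s=2$ and $V=H^2\sigma^2/\mu^4\ge n$, the optimal work for small $\eps$ is
\[\tilde\Theta\Big(\big(\sqrt\kappa+\min\{n\sqrt\kappa,\;n^{7/8}V^{1/8}\}\big)\log(\Delta/\eps)\Big).\]
Theorem~\ref{thm:work} covers all $s$ and $n$.

\item \textbf{Complexity for convex $f$.} Up to a polylogarithmic factor in $M$, the minimax error is
\[\frac{LR^2}{(J+M)^2}+\min\Big\{\frac{\sigma R}{\sqrt M},\;\frac{\delta_*R^2}{J^2}\Big\}\]
(Theorem~\ref{thm:convex}). For $s=2$ the new term is $\sqrt{H\sigma}\,R^2/(J^{7/4}M^{1/4})$.
\end{enumerate}

\section{Complexity Analysis: Strongly Convex Loss}\label{sec:strong}

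We use one result from the literature, on the multistage AC-SA method.

\begin{fact}[Ghadimi and Lan \cite{GL}]\label{fact}
Let $\Phi$ be $\alpha$-strongly convex and $\beta$-smooth on a closed convex set $B$, with unbiased stochastic gradients of variance at most $\tau^2$ on $B$. Given a point of $B$ whose optimality gap is at most $\Delta_0$, one can find $y\in B$ with $\Exp\,\Phi(y)-\min_B\Phi\le\eps$ using
$O\big(\sqrt{\beta/\alpha}\,\log(2+\Delta_0/\eps)+\tau^2/(\alpha\eps)\big)$
stochastic gradients, all taken in $B$.
\end{fact}

We begin with two auxiliary results.

\begin{lemma}\label{lem:model}
Let $s>1$, $2^qH(qh)^{s-1}=\eta$ and $\lambda=\max\{1,h/r\}$. For all $y\in B(x,r)$,
\[\|\Phi_\lambda''(y)-F''(y)\|\le\eta,\qquad\|\Phi_\lambda'(y)-F'(y)\|\le\eta\|y-x\|,\]
and the estimator \eqref{eq:est} has variance at most $4^q\sigma^2r^2/h^2$.
\end{lemma}

\begin{proof}
Since $|1/\lambda-i|\le i$, we have $|w_k|\le\binom qk$, and so $\sum_k|w_k|\le2^q-1$. Together with $1/\lambda\le r/h$, this gives the variance bound.

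If $\lambda=1$, then $w=(1,0,\dots,0)$ and $\Phi_\lambda-F$ is constant. Otherwise $\lambda r=h$. Put $v=y-x$, and let $P$ be the Taylor polynomial of degree $q-1$ of $t\mapsto f''(x+tv)$ at $0$. By Assumption~\ref{ass:holder}, $\|f''(x+tv)-P(t)\|\le H(t\|v\|)^{s-1}$ for $t\ge0$. The weights satisfy $\sum_kw_kP(k\lambda)=P(1)$. Hence
\[\|\Phi_\lambda''(y)-F''(y)\|=\Big\|\sum_kw_kf''(x+k\lambda v)-f''(x+v)\Big\|\le2^qH(q\lambda r)^{s-1}=\eta.\]
The gradient bound follows by integration, as $\Phi_\lambda'(x)=F'(x)$.
\end{proof}

The next lemma is a constrained version of recursive regularization \cite{AZ,Foster}.

\begin{lemma}[\textsc{Solve}]\label{lem:solve}
Let $\Phi$ be as in Fact~\ref{fact} on $B=B(x,r)$, with $\|\Phi'(x)\|\le\beta r$. Let $0<\eta\le\alpha$ and $N=\lceil\log_2(2\beta/\alpha)\rceil$. With
\[O\big(N\sqrt{\beta/\alpha}\,\log(2\beta/\eta)+N^3\tau^2/(\eta r)^2\big)\]
stochastic gradients one can compute $y\in B$ for which there are random $z\in B$, $u\in\R^d$ and $\Xi\ge0$ satisfying
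\[\Exp\,\Xi^2\le\eta^2r^2,\qquad\beta\|y-z\|\le\Xi,\qquad\|u\|\le\Xi,\qquad\langle\Phi'(z)+u,\,y'-z\rangle\ge0\quad\forall y'\in B.\]
\end{lemma}

\begin{proof}
Put $\Phi^0=\Phi$ and $\alpha_i=2^{i-1}\alpha$, so that $\beta\le\alpha_N<2\beta$. For $i=1,\dots,N$, compute $y_i$ by applying Fact~\ref{fact} to $\Phi^{i-1}$, starting from $x$, with accuracy $\eta^2r^2/(8N^2\alpha_i)$. Then set $\Phi^i=\Phi^{i-1}+\frac{\alpha_i}2\|\cdot-y_i\|^2$. Return $y=y_N$.

The function $\Phi^{i-1}$ is $\alpha_i$-strongly convex, with condition number at most $\beta/\alpha$. Its gradient is at most $6\beta r$ on $B$, so we may take $\Delta_0=6\beta r^2$. This gives the stated cost.

Let $z_i$ minimize $\Phi^i$ over $B$, and put $e_i=\|y_i-z_{i-1}\|$ and $\Xi=2\sum_i\alpha_ie_i$. Strong convexity gives $\Exp\,e_i^2\le(\eta r/(2N\alpha_i))^2$. By Minkowski's inequality, $\Exp\,\Xi^2\le\eta^2r^2$.

The point $z_i$ is the image of $y_i$ under a proximal map that fixes $z_{i-1}$. Firm nonexpansiveness gives $\|z_i-z_{i-1}\|^2+\|z_i-y_i\|^2\le e_i^2$, and therefore $\|z_N-y_i\|\le\sum_{k\ge i}e_k$. Take $z=z_N$ and $u=\sum_i\alpha_i(z_N-y_i)$. Then $\|u\|\le\Xi$ and $\beta\|y-z\|\le\alpha_Ne_N\le\Xi$. The last claim is the optimality condition for $z_N$.
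\end{proof}

We can now bound the effect of one full gradient. For $s>1$ define
\[m(\delta)=\sigma^2H^{2/(s-1)}\delta^{-2s/(s-1)}.\]
Note that $m(\delta_*)=M/J$ whenever $\delta_*<L$.

\begin{theorem}[One epoch]\label{thm:epoch}
Let $x_F$ be the minimizer of $F$. The output $y$ of $\textsc{Epoch}(x,\nu,\delta)$ satisfies
\begin{equation}\label{eq:epoch}
\Exp\|F'(y)\|^2\le\delta^2\|x-x_F\|^2.
\end{equation}
The epoch uses one full gradient. It uses no stochastic gradients if $\delta\ge L$, and otherwise at most
\[C\big[\log^2(2\bar\kappa)\sqrt{\bar\kappa}\,\log(2\bar L/\delta)+\log^4(2\bar\kappa)\,m(\delta)\big].\]
\end{theorem}

\begin{proof}
Let $R_F=\|x-x_F\|$, so that $\|g\|/\bar L\le R_F\le\|g\|/\bar\mu$. If $y=x-g/\bar L$, then $F'(y)=f'(y)-f'(x)-L(y-x)$. This has norm at most $L\|y-x\|\le LR_F$, which settles the cases $g=0$ and $\delta\ge L$.

Consider now a round with radius $r=r_k$, and write $\Phi=\Phi_\lambda$. By Lemma~\ref{lem:model}, we can apply Lemma~\ref{lem:solve} with $\alpha=\bar\mu/2$, $\beta=2\bar L$ and $\tau=2^q\sigma r/h$. Since $\tau^2/(\eta r)^2\le Cm(\delta)$, summing over the rounds gives the cost. We make two observations.

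(i) \emph{If $\|y-x\|\le r/2$, then $\|F'(y)\|\le2\Xi+\eta r$.} Indeed, if $z$ is in the interior of the ball, then $\Phi'(z)=-u$. So $\|\Phi'(y)\|\le2\Xi$, and Lemma~\ref{lem:model} applies. If $z$ is on the boundary, then $\Xi\ge\beta r/2=\bar Lr$, while $\|F'(y)\|\le\|g\|+\bar Lr/2\le2\bar Lr$.

(ii) \emph{If $r\ge8R_F$, then $\|y-x\|>r/2$ has probability at most $1/16$, and $\|F'(y)\|\le2\bar\kappa(2\Xi+\eta r)$ always.} Indeed, $x_F$ lies in the ball and $\|\Phi'(x_F)\|\le\eta R_F$. Hence
\[\alpha\|z-x_F\|^2\le\langle\Phi'(z)-\Phi'(x_F),z-x_F\rangle\le(\Xi+\eta R_F)\|z-x_F\|,\]
and so $\|y-x_F\|\le(2\Xi+\eta R_F)/\alpha$. This gives the bound on $F'(y)$. It also gives $\|y-x\|\le r/4+4\Xi/\bar\mu$. By Markov's inequality, $\Xi>\bar\mu r/16$ has probability at most $256\eta^2/\bar\mu^2\le1/16$.

Let $k_*$ be the first index with $r_{k_*}\ge8R_F$. Then $r_{k_*}<16R_F$ and $k_{\max}-k_*\ge\log_2(8\bar\kappa)$. The rounds are independent, round $k\ge k_*$ is reached with probability at most $16^{-(k-k_*)}$, and $\Exp(2\Xi+\eta r)^2\le9\eta^2r^2$. Therefore
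\[\Exp\|F'(y)\|^2\le9\eta^2r_{k_*}^2\Big(\sum_k4^{-|k-k_*|}+4\bar\kappa^24^{-(k_{\max}-k_*)}\Big)\le2304\Big(\frac53+\frac1{16}\Big)\eta^2R_F^2\le\delta^2R_F^2.\qedhere\]
\end{proof}

For $\nu=0$, inequality \eqref{eq:epoch} and strong convexity show that S2DM converges linearly:
\begin{equation}\label{eq:plain}
\Exp f(x_j)-f_*\le(\delta/\mu)^{2j}\,(f(x_0)-f_*).
\end{equation}

\begin{lemma}\label{lem:plus}
S2DM+ computes $x_j$, $j\ge1$, with $2j-1$ full gradients, and
\[\Exp f(x_j)-f_*\le\begin{cases}2\big(1+\sqrt{\mu/(2\delta)}\big)^{-j}(f(x_0)-f_*)&\text{if }\mu>0,\\ 4\delta R^2/j^2&\text{if }\mu=0.\end{cases}\]
\end{lemma}

\begin{proof}
Let $\mathcal L_j=A_j(f(x_j)-f_*)+\frac{B_j}2\|z_j-x_*\|^2$, and write $y=x_{j+1}$ and $v=f'(y)$. The point $z_{j+1}$ minimizes
\[Q(z)=a_j\big[\langle v,z-y\rangle+\tfrac\mu2\|z-y\|^2\big]+\tfrac{B_j}2\|z-z_j\|^2,\]
and $\min Q\ge a_j\langle v,z_j-y\rangle-\frac{a_j^2}{2B_j}\|v\|^2$. Hence
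\[\tfrac{B_{j+1}}2\|z_{j+1}-x_*\|^2=Q(x_*)-\min Q\le a_j(f_*-f(y))+\tfrac{B_j}2\|z_j-x_*\|^2+a_j\langle v,y-z_j\rangle+\tfrac{A_{j+1}}{2\nu}\|v\|^2.\]
Using $f(y)-f(x_j)\le\langle v,y-x_j\rangle$, we obtain
\[\mathcal L_{j+1}-\mathcal L_j\le A_{j+1}\Big(\langle v,y-u_j\rangle+\frac{\|v\|^2}{2\nu}\Big)=\frac{A_{j+1}}{2\nu}\big(\|F'(y)\|^2-\nu^2\|y-u_j\|^2\big),\]
where $F$ has anchor $u_j$.

Condition on the past and let $R_F=\|u_j-x_F\|$. We have $R_F\le\|y-u_j\|+\|F'(y)\|/\nu$. By \eqref{eq:epoch}, Minkowski's inequality and $\nu=2\delta$, it follows that $\Exp\|y-u_j\|^2\ge R_F^2/4$. Thus $\nu^2\Exp\|y-u_j\|^2\ge\Exp\|F'(y)\|^2$, and $\Exp\,\mathcal L_j\le\mathcal L_0$ for all $j$.

If $\mu>0$, then $B_j=\mu A_j$, so $a_j\ge A_j\sqrt{\mu/\nu}$. Also $\mathcal L_0\le2(f(x_0)-f_*)/\mu$. If $\mu=0$, then $a_j=\sqrt{A_{j+1}/\nu}$, so $\sqrt{A_{j+1}}-\sqrt{A_j}\ge1/(2\sqrt\nu)$. Also $\mathcal L_0\le R^2/2$. Both bounds follow.
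\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:convex}--\ref{ass:noise} hold with $\mu>0$, and put
\[\eps_+(J,M)=\begin{cases}\Delta_M(\chi/2)^{2J}&\text{if }\chi\le1,\\ 2\Delta_M\exp(-J/(4\sqrt\chi))&\text{if }\chi>1.\end{cases}\]
For any $\eps$ with $\eps_+(J,M)\le\eps\le\Delta/2$, we can achieve $\Exp f(\hat x)-f_*\le\eps$ with at most $J$ full gradients and at most
\[C\log^4(2\kappa)\big(M+\sqrt\kappa\log(\Delta/\eps)\big)\]
stochastic gradients.
\end{theorem}

\begin{proof}
First use Fact~\ref{fact} to reach expected error $\max\{\eps,\Delta_M\}$. This fits in the budget, so we may assume $\eps<\Delta_M$.

If $\chi\le1$, put $t=\frac12\max\{\chi,\eps/\Delta\}$ and continue with S2DM, using $\delta=\mu t$. Stop at the first $j$ with $\Delta_Mt^{2j}\le\eps$, which is enough by \eqref{eq:plain}. Then $j\le J$ and $j\log(1/t)\le C\log(\Delta/\eps)$. Since $\delta\ge\delta_*/2$, each epoch uses at most $C\log^4(2\kappa)(\sqrt\kappa\log(1/t)+M/J)$ stochastic gradients.

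If $\chi>1$, continue with S2DM+, using $\delta=\delta_*$. Since $\log(1+1/\sqrt{2\chi})\ge1/(2\sqrt\chi)$, Lemma~\ref{lem:plus} lets us stop at the first $j$ with $2\Delta_Me^{-j/(2\sqrt\chi)}\le\eps$. Then $j\le\lceil J/2\rceil$ and $j\le C\sqrt\chi\log(\Delta/\eps)$. Since $\bar\kappa\le\min\{\kappa,2\kappa/\chi\}$, each epoch uses at most $C\log^4(2\kappa)(\sqrt{\kappa/\chi}+M/J)$ stochastic gradients.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass:convex}--\ref{ass:noise} with $\mu>0$, for all $J,M\ge1$:
\begin{enumerate}
\item[(a)] if $\chi\le1$, then $\cE(J,M)\ge\Delta_M(c\chi)^{2J}$;
\item[(b)] if $\chi>1$, then $\cE(J,M)\ge c\,\Delta_M\exp(-CJ/\sqrt\chi)$;
\item[(c)] in both cases, $\cE(J,M)\ge c\,\Delta\exp(-C(J+M)/\sqrt\kappa)$.
\end{enumerate}
\end{theorem}

Part (c) is the noiseless bound. It is classical for deterministic methods \cite{NY}; see \cite{DEM} for randomized methods on quadratics. We include it because it comes from the same construction.

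\subsection{The hard instance}

Fix a $C^\infty$ function $\psi$ on $[0,\infty)$ with $\psi(t)=t^2/2$ for $t\le1$, with $0\le\psi''\le1$, and with $\psi''=0$ for $t\ge2$. Let $\Psi(y)=\psi(\|y\|)$ on $\R^D$. Then $\Psi$ is convex and $1$-smooth, and $\Psi'(y)$ is a multiple of $y$ of norm at most $2$. Each derivative $D^k\Psi$, $k\ge1$, is bounded. The bound does not depend on the dimension, since evaluating $D^k\Psi$ involves a subspace of dimension at most $k+1$.

The instance has parameters $a,\gamma>0$, $b\in(0,\gamma]$, $p\in(0,1]$ and an integer $T\ge J$. Put $h=\gamma/a$ and $\omega=\mu/a$. Let $\rho\in(0,1)$ solve $\rho+1/\rho=2+\omega$. Then
\begin{equation}\label{eq:rho}
\frac1{\omega+2}\le\rho\le\frac1{\omega+1},\qquad\rho\ge e^{-\sqrt\omega},\qquad1-\rho\ge\tfrac12\min\{1,\sqrt\omega\}.
\end{equation}
Choose $K>T$ with $\rho^{K-T}\le1/3$, and a unit vector $\xi\in\R^D$. For $X\in\R^{K\times D}$ with rows $X_1,\dots,X_K$, and with the Frobenius norm, let
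\[\phi(X)=\frac\mu2\|X\|^2-b\langle\xi,X_1\rangle+ah^2\sum_{\ell=1}^{K-1}\Psi\Big(\frac{X_\ell-X_{\ell+1}}h\Big).\]
Let $e_1,\dots,e_K$ be the standard basis of $\R^K$ and $e_0=0$. Then
\[\phi'(X)=\mu X+\sum_{\ell=0}^{K-1}P_\ell,\qquad P_\ell=\gamma(e_\ell-e_{\ell+1})Y_\ell^\top,\]
where $Y_0=(b/\gamma)\xi$ and $Y_\ell=\Psi'((X_\ell-X_{\ell+1})/h)$ for $\ell\ge1$.

The stochastic oracle usually withholds the last term $P_\ell$ in which $\xi$ is visible. To define this, put
\[N=J+M+1,\qquad\Gamma=\gamma\sqrt{2K}/\sigma,\qquad Q=3+9\Gamma,\qquad\theta_\ell=(4Q^N)^{\ell-K}\quad(0\le\ell\le K).\]
Let $\ell(X)$ be the largest $\ell\ge1$ with $|\langle Y_\ell,\xi\rangle|>\theta_\ell$, or $0$ if there is none. The oracle returns
\begin{equation}\label{eq:oracle}
G_\phi(X)=\phi'(X)+\Big(\frac\zeta p-1\Big)P_{\ell(X)}+\frac\sigma{\sqrt{2K}}Z'.
\end{equation}
Here $\zeta$ is a fresh Bernoulli($p$) coin, and $Z'$ is a fresh matrix with independent $N(0,1/D)$ entries. Finally, let $O:\R^{KD}\to\R^{K\times D}$ be a uniformly random linear isometry. The method faces $f(x)=\phi(Ox)$ and $G(x)=O^\top G_\phi(Ox)$, starting from $x_0=0$.

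\begin{lemma}\label{lem:instance}
Let $E=b^2(1-\rho)/\mu$.
\begin{enumerate}
\item[(i)] The function $f$ is $\mu$-strongly convex and $(\mu+4a)$-smooth. For $s>1$ it satisfies Assumption~\ref{ass:holder} with constant $Ca^s\gamma^{1-s}$.
\item[(ii)] The oracle is unbiased, with variance at most $8\gamma^2(1-p)/p+\sigma^2/2$.
\item[(iii)] We have $f(0)-f_*\le E$. The minimizer of $\phi$ has rows $v_\ell\xi$, where $\mu\sum_{\ell>T}v_\ell^2\ge E\rho^{2T}/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $X\mapsto(X_\ell-X_{\ell+1})_\ell$ has norm at most $2$, which gives the smoothness. By Cauchy--Schwarz, for $k\ge2$ the $k$th derivative of the last term of $\phi$ is at most $C_kah^{2-k}$. So for $s>1$ the increment of $D^{q+1}f$ over a distance $t$ is at most $Cah^{1-q}\min\{1,t/h\}\le Cah^{1-s}t^{s-q}$.

(ii) We have $\|P_\ell\|^2\le8\gamma^2$ and $\Exp\|Z'\|^2=K$.

(iii) The quadratic $\frac\mu2\sum_\ell v_\ell^2-bv_1+\frac a2\sum_{\ell<K}(v_\ell-v_{\ell+1})^2$ is minimized by
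\[v_\ell=\frac{b(1-\rho)}\mu\cdot\frac{\rho^{\ell-1}+\rho^{2K-\ell}}{1-\rho^{2K}}.\]
Its optimality conditions give $a(v_\ell-v_{\ell+1})=\mu\sum_{k>\ell}v_k\in[0,b]$. So all differences lie in $[0,h]$, where $\Psi$ is quadratic, and $v\xi^\top$ minimizes $\phi$. Hence $f(0)-f_*=bv_1/2\le E$. The last bound follows by summing the squares of $v_\ell\ge b(1-\rho)\rho^{\ell-1}/\mu$ over $T<\ell\le K$.
\end{proof}

\subsection{Progress of an arbitrary method}

Call a query \emph{informative} if it is a full call or if its coin is $1$. We show that, modulo a subspace far from $\xi$, an informative query advances one step along the chain and the others do not advance at all.

\begin{lemma}\label{lem:progress}
The following holds for every method if $D$ is large enough. Condition on any values of the $M$ coins with at most $T-J$ ones. Then, with probability at least $1/2$,
\[f(\hat x)-f_*\ge E\rho^{2T}/8.\]
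If $M=0$, then $D$ can be chosen to depend only on $J$ and $K$.
\end{lemma}

\begin{proof}
We treat the output as a last query, so there are at most $N$ queries. For $t\le N$, let $Z_t$ and $Z_t'$ be independent $K\times D$ matrices with independent $N(0,1/D)$ entries. The matrix $Z_t'$ is used in \eqref{eq:oracle} if query $t$ is stochastic. Let $z_1,\dots,z_{2KN}$ be all their rows, and let $\Pi$ be the projection onto $\xi^\perp$. For large $D$, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\sum_k|\langle z_k,\xi\rangle|\le\theta_0\qquad\text{and}\qquad\Big\|\sum_k\alpha_k\Pi z_k\Big\|\ge\tfrac12\|\alpha\|\quad\text{for all }\alpha.
\end{equation}

\emph{Step 1: revealing $O$.} We maintain a subspace $W\subseteq\R^{K\times D}$ on which $O^\top$ has been revealed. It contains all past queries and answers, written in the coordinates of $\phi$. Given the past, $O$ is a uniformly random isometry from $(O^\top W)^\perp$ to $W^\perp$. By invariance of the Haar measure, this remains true whenever we reveal the image or preimage of a vector chosen from the past.

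The $t$th query $x$ is determined by the past and the method's own randomness. So the component of $X=Ox$ in $W^\perp$, if nonzero, has a uniformly random direction. We generate this direction as that of the projection of $Z_t$ onto $W^\perp$. The rest of $Z_t$ is independent of the direction and says nothing more about $O$. Thus
\begin{equation}\label{eq:query}
X\in W+\R Z_t.
\end{equation}

\emph{Step 2: the invariant.} Assume \eqref{eq:good}. Let $i\le T$ be the number of informative queries so far. We keep a list of \emph{generators} $g_k\in z_k+\R\xi$, one for each row used so far. Let $S$ be their span and $\pi=\sum_k|\langle g_k,\xi\rangle|$. We claim that before query $t$ we can arrange that
\begin{equation}\label{eq:inv}
W=\{X:\ X_\ell\in S+\R\xi\text{ for }\ell\le i,\ \ X_\ell\in S\text{ for }\ell>i\},\qquad\pi\le Q^{t-1}\theta_i.
\end{equation}
Whenever $S$ or $i$ grows, we enlarge $W$ according to \eqref{eq:inv} and reveal $O^\top$ on it. The claim holds for $t=1$, with $S=\{0\}$.

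We shall use the following estimate. If $y=\tau\xi+\sum_k\alpha_kg_k$, then $\|y\|\ge\|\Pi y\|\ge\|\alpha\|/2$ by \eqref{eq:good}. Hence
\begin{equation}\label{eq:angle}
|\langle y,\xi\rangle-\tau|\le2\pi\|y\|.
\end{equation}

\emph{Step 3: one query.} First add the rows of $Z_t$ to the generators. By \eqref{eq:query}, now $X\in W$. Also $\pi\le2Q^{t-1}\theta_i\le\theta_{i+1}/4$. For $\ell\ge1$ the vector $Y_\ell$ is a multiple of $X_\ell-X_{\ell+1}$. So $Y_\ell\in S$ for $\ell>i$, and $Y_\ell\in S+\R\xi$ for $\ell\le i$. It follows that $P_\ell\in W$ for all $\ell\ne i$. For $\ell>i$, estimate \eqref{eq:angle} gives $|\langle Y_\ell,\xi\rangle|\le4\pi\le\theta_\ell$, so $\ell(X)\le i$. There are three cases.
\begin{itemize}
\item The query is informative. Increase $i$ by one, which puts the remaining term in $W$. Add the rows of $Z_t'$ to the generators.
\item The query is not informative and $\ell(X)=i$. Then $P_i$ cancels in \eqref{eq:oracle}. Add the rows of $Z_t'$ to the generators.
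\item The query is not informative and $\ell(X)<i$. Then $|\langle Y_i,\xi\rangle|\le\theta_i$. By \eqref{eq:angle}, $Y_i\in S+\tau\xi$ with $|\tau|\le\theta_i+4\pi\le9Q^{t-1}\theta_i$. The answer lies in
\[W+\frac\sigma{\sqrt{2K}}\big(Z_t'-\Gamma\tau\,e_{i+1}\xi^\top\big).\]
Add the rows of $Z_t'-\Gamma\tau\,e_{i+1}\xi^\top$ to the generators.
\end{itemize}
In each case the answer lies in the new $W$, and $\pi\le(3+9\Gamma)Q^{t-1}\theta_i=Q^t\theta_i$. This proves \eqref{eq:inv}.

\emph{Step 4: the output.} By the first part of Step 3, the rows $\ell>T$ of $O\hat x$ lie in $S$, and $\pi\le\theta_K/4=1/4$. By \eqref{eq:angle}, every $y\in S$ has $|\langle y,\xi\rangle|\le\|y\|/2$, so $\operatorname{dist}(\xi,S)^2\ge3/4$. Lemma~\ref{lem:instance} now gives
\[f(\hat x)-f_*\ge\frac\mu2\|\hat x-x_*\|^2\ge\frac{3\mu}8\sum_{\ell>T}v_\ell^2\ge\frac{E\rho^{2T}}8.\]
If $M=0$, the third case never occurs. We may then take $Q=3$, and \eqref{eq:good} depends only on $J$ and $K$.
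\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to bound the error on average over $O$. For (a) and (b) take
\[p=\frac J{J+M},\qquad\gamma=\frac\sigma4\sqrt{\frac JM},\qquad a=\min\{c_0\delta_*,\,\mu J^2\},\]
with a small constant $c_0\le1/8$. By Lemma~\ref{lem:instance}, the smoothness constant is at most $L$, the H\"older constant is at most $H$, and the variance is at most $\sigma^2$. Since $\omega\ge1/J^2$, \eqref{eq:rho} gives $\gamma^2(1-\rho)/\mu\ge\sigma^2/(32\mu M)$. So we can choose $b\le\gamma$ with $E=\Delta_M/32$.

(a) Take $T=J$. All coins are zero with probability $(1+J/M)^{-M}\ge e^{-J}$. Here $\omega=1/(c_0\chi)\ge1$, so $\rho\ge c_0\chi/3$. By Lemma~\ref{lem:progress}, the expected error is at least $e^{-J}E(c_0\chi/3)^{2J}/16$.

(b) Take $T=3J$. The expected number of ones is at most $J$, so with probability at least $1/2$ there are at most $2J$. The expected error is at least $E\rho^{6J}/32$. By \eqref{eq:rho}, $\rho^{6J}\ge\exp(-6-6J/\sqrt{c_0\chi})$.

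(c) Take instead $p=1$, $T=J+M$ and $a=L/8$. Take $\gamma$ so large that Assumption~\ref{ass:holder} holds and $E=\Delta$ for some $b\le\gamma$. The expected error is at least $\Delta\rho^{2T}/16$, and $\rho\ge\exp(-\sqrt{8/\kappa})$.
\end{proof}

\subsection{Consequences}

\begin{corollary}[Optimality]\label{cor:opt}
If $\cE(J,M)\le\eps\le c\Delta$, then the methods of Section~\ref{sec:strong} reach expected error $\eps$ with $CJ$ full and $C\log^4(2\kappa)M$ stochastic gradients.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lower}(c), $J+M\ge c\sqrt\kappa\log(\Delta/\eps)$. If $J\ge M$, use S2DM+ with $\delta=L$, which needs no stochastic gradients. If $J<M$, apply Theorem~\ref{thm:upper} with budgets $(kJ,kM)$, which leave $\chi$ unchanged. It remains to check that $\eps_+(kJ,kM)\le\eps$ for a large constant $k$.

For $\chi\le1$ this is immediate from part (a). For $\chi>1$, part (b) reads $\eps\ge c_1\Delta_Me^{-C_1J/\sqrt\chi}$. If $\Delta_M<\Delta$, then $\Delta_{kM}=\Delta_M/k$, and $k\ge\max\{2/c_1,4C_1\}$ suffices. If $\Delta_M=\Delta$, then $\eps\le c_1\Delta/e$ forces $C_1J/\sqrt\chi\ge1$, and $k\ge4C_1(1+\log(2/c_1))$ suffices.
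\end{proof}

For a fixed number of epochs, the lower bound needs neither unusual noise nor a growing dimension.

\begin{corollary}[A few epochs]\label{cor:gauss}
Fix $J$ and all problem parameters, with $\mu>0$. As $M\to\infty$,
\[\cE(J,M)=\Theta\big(M^{-1-J(1-1/s)}\big).\]
The same rate is minimax in every fixed dimension $d\ge d_0(J)$ when $G(x)=f'(x)+N(0,\sigma^2I/d)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, whose stochastic budget is $O(M+\log M)$ in this regime.

For the lower bound take $T=J$, $K=J+1$ and $d_0=KD$, with $D$ from the case $M=0$ of Lemma~\ref{lem:progress}. In any further coordinates, add $\frac\mu2\|\cdot\|^2$. Let
\[b=\gamma=\frac\sigma{8\sqrt{KMd}},\qquad a=\min\big\{\mu/8,\;cH^{1/s}\gamma^{1-1/s}\big\}.\]
The instance is admissible for large $M$, and $a/(3\mu)\le\rho\le1/3$.

We have $\|f'(x)-\mu x\|\le4\gamma\sqrt K$ everywhere. Replace each stochastic answer by $\mu x+N(0,\sigma^2I/d)$. By the chain rule, the Kullback--Leibler divergence between the two transcripts is at most $M\cdot16\gamma^2Kd/(2\sigma^2)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

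A method can simulate the new answers by itself, so Lemma~\ref{lem:progress} applies with no stochastic calls. Hence, with probability at least $1/4$, the original method has error at least $E\rho^{2J}/8=\Omega(\gamma^{2+2J(1-1/s)})$.
\end{proof}

With this oracle the sample losses are $f$ plus a random linear function. They are convex and $L$-smooth, which justifies item 4 of Section~\ref{sec:summary}.

\section{Optimal Choice of Parameters}\label{sec:opt}

Suppose that a full gradient costs $n\ge1$ units of work, with $n$ an integer, and a stochastic gradient costs one. Let $\mathcal W(\eps)$ be the least value of $nJ+M$ with $\cE(J,M)\le\eps$. Let $\chi_n$ be the value of $\chi$ when $M=nJ$.

\begin{theorem}[Choice of parameters]\label{thm:work}
Let $\mu>0$ and $w=\sqrt\kappa+n/\log(1+\chi_n^{-1/2})$. For all sufficiently small $\eps$,
\[c\,w\log(\Delta/\eps)\le\mathcal W(\eps)\le C\log^4(2\kappa)\,w\log(\Delta/\eps).\]
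\end{theorem}

\begin{proof}
Put $r=\log(1+\chi_n^{-1/2})$. For the upper bound, apply Theorem~\ref{thm:upper} with $J=\lceil4\log(2\Delta/\eps)/r\rceil$ and $M=nJ$.

For the lower bound put $J=\lceil\mathcal W(\eps)/n\rceil$. Since $\cE$ is nonincreasing in both arguments, parts (a) and (b) of Theorem~\ref{thm:lower} give
\[\eps\ge\cE(J,nJ)\ge c\min\{\Delta,\sigma^2/(\mu nJ)\}\,e^{-CJr}.\]
For small $\eps$ this forces $\mathcal W(\eps)\ge c(n/r)\log(\Delta/\eps)$. Part (c) gives the term $\sqrt\kappa$.
\end{proof}

We add two comments.
\begin{enumerate}
\item \textbf{Balance.} Up to the logarithmic factor, it is optimal to spend equal work on the two oracles. When $\chi_n\le1$, the number of full gradients is $O(\log(\Delta/\eps))$ for every $\kappa$, as for S2GD.
\item \textbf{Finite sums.} The upper bound applies to $f=\frac1n\sum_if_i$ whenever the sampled gradients have bounded variance. It needs no convexity or smoothness of the $f_i$, no indices and no table of gradients. The lower bounds concern the model of Assumption~\ref{ass:noise}, not methods that can select or revisit components.
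\end{enumerate}

\section{Complexity Analysis: Convex Loss}\label{sec:convex}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:convex}--\ref{ass:noise} hold with $\mu=0$, and put
\[\bar\eps=\frac{LR^2}{(J+M)^2}+\min\Big\{\frac{\sigma R}{\sqrt M},\;\frac{\delta_*R^2}{J^2}\Big\}.\]
Then $\cE(J,M)\ge c\,\bar\eps$. Conversely, expected error $C\bar\eps$ can be reached with $J$ full and $CM\log^4(2M)$ stochastic gradients.
\end{theorem}

\begin{proof}
We first prove the upper bound. If $J\ge M$, run S2DM+ with $\delta=L$ for $\lceil J/2\rceil$ epochs. By Lemma~\ref{lem:plus}, the error is at most $64LR^2/(J+M)^2$.

Let $J<M$. Lan's method \cite{Lan}, run on $B(x_0,R)$ with $M$ stochastic gradients, has expected error at most $C(LR^2/M^2+\sigma R/\sqrt M)$. Alternatively, run S2DM+ for $\lceil J/2\rceil$ epochs with $\delta=\max\{\delta_*,LJ^2/M^2\}$. Its error is at most $16(\delta_*R^2/J^2+LR^2/M^2)$. If $\delta<L$, then $\bar\kappa\le2M^2/J^2$ and $m(\delta)\le M/J$, so each epoch uses at most $C(M/J)\log^4(2M)$ stochastic gradients. We use the method with the smaller bound.

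For the lower bound, observe that a $\mu$-strongly convex instance with $\Delta=\mu R^2/2$ has $\|x_0-x_*\|\le R$. Take
\[\mu=\tfrac12\min\{\sigma/(R\sqrt M),\;\delta_*/J^2\}.\]
Then $\kappa\ge\chi\ge2J^2$ and $\Delta_M=\Delta$. Theorem~\ref{thm:lower}(b) gives an error of at least $c\mu R^2$, which is the second term of $\bar\eps$. Theorem~\ref{thm:lower}(c) with $\mu=L/(2(J+M)^2)$ gives the first term.
\end{proof}

\section{Conclusion}\label{sec:end}

We have found the optimal trade-off between exact and stochastic gradients when samples cannot be reused. The stochastic gradients provide a warm start, and they replace the smoothness constant $L$ by $\delta_*$. S2DM and S2DM+ realize both gains, and no method can gain substantially more. Smoothness of the Hessian can thus replace the second evaluation that S2GD makes on each sample.

Three questions remain. A polylogarithmic factor in $M$ separates our general bounds. Our methods need to know the problem parameters. Finally, the lower bounds require a dimension that grows with the number of calls, and we do not know the trade-off when $J$ exceeds $d$.

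\end{document}
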